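# Tight Path-length Bounds for One-gradient Tracking of Sparse Time-varying Structural Equation Model Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edges of a changing network can be estimated by fitting a structural equation model (SEM) with an exponentially weighted lasso criterion. For the online proximal gradient algorithm, the cumulative distance to the lasso solutions is known to be at most $\kappa$ times their path length, counted from the initial estimate, where $\kappa$ is the condition number. This paper determines how far that factor can be lowered by deterministic algorithms in which each node sees one gradient of its own current loss per frame. Let $\gamma$ be the forgetting factor. For large $\kappa$, and in the worst case over the network size, the best factor is $\Theta(\kappa^{3/4}+(1-\gamma)\kappa)$ for every sufficiently small positive penalty. Without the penalty it is $\Theta(\kappa^{1/2}+(1-\gamma)\kappa)$. The lasso upper bound holds for penalties of any size. Both upper bounds carry over to the dynamic regret, whereas the lower bounds concern the tracking error.

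## I. Introduction

The links of a network often have to be inferred from signals recorded at its nodes, and they may change while the signals are being collected. A dynamic SEM describes this situation by regressing each node on the other nodes and on an exogenous input. Baingana et al. [2] fit this model with a forgetting factor $\gamma$, which discounts old data, and an $\ell_1$ penalty of weight $\lambda$, which favors sparse topologies.

Zaman et al. [1] analyze the algorithm that takes one proximal gradient step per node and frame. Their central inequality bounds the cumulative tracking error by the condition number $\kappa$ times the path length of the optimal solutions. Multiplying it by a subgradient bound gives their dynamic regret guarantee. Related contraction arguments appear in [3]–[5]. The inequality makes no use of the forgetting factor, although consecutive losses share most of their data when $\gamma$ is close to one.

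The closest work on the limits of tracking is that of Madden et al. [6]. For general smooth, strongly convex losses with bounded drift per frame, they prove a lower bound of order $\sqrt\kappa$ for gradient-span methods in infinite dimension. They attain it with a method that keeps querying an old loss. Kamijima et al. [7] accelerate tracking without strong convexity, with drift measured in function values. Regret bounds for discounted least squares with full access to the data are given in [8], [9]. These results do not determine what can be achieved on the criterion of [1] with gradients of the current loss.

This paper answers that question for deterministic algorithms that, like the one in [1], treat the nodes separately and use one such gradient per frame. For large $\kappa$, and in the worst case over the network size, the optimal factor has order

$$
\tau\triangleq\begin{cases}\kappa^{1/2}+(1-\gamma)\kappa,&\lambda=0,\\ \kappa^{3/4}+(1-\gamma)\kappa,&\lambda>0.\end{cases}\tag{1}
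$$

The lower bound in the second line is for $\lambda$ below an explicit threshold. Thus the factor $\kappa$ of [1] is optimal in order for fixed $\gamma$, and it can be improved as the memory $1/(1-\gamma)$ grows. With the penalty, the improvement stops at $\kappa^{3/4}$, short of the usual accelerated rate.

Sec. II states the problem and gives an algorithm. Sec. III proves the lower bound and then the matching upper bound. Sec. IV concludes.

## II. Model and Problem Formulation

There are $N$ nodes and $C$ contagions. At frame $t$, the observations $Y^t\in\mathbb R^{N\times C}$ obey

$$Y^t=A^tY^t+B^tX+E^t,$$

where $X\in\mathbb R^{N\times C}$ is fixed, $A^t$ has zero diagonal, and $B^t$ is diagonal. As in the analysis of [1], no distribution is assumed for $E^t$.

Fix a node $i$, and let $v\in\mathbb R^N$ list its $N-1$ incoming edge weights followed by its exogenous coefficient. Let $y^t$ be row $i$ of $Y^t$, written as a column. Form $Z^t$ by deleting that row from $Y^t$ and appending row $i$ of $X$. For $\gamma\in(0,1)$ and $\lambda\ge0$, define

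$$f_t(v)\triangleq\frac12\sum_{s=1}^t\gamma^{t-s}\|y^s-(Z^s)^\top v\|^2,\qquad \Omega(v)\triangleq\lambda\sum_{j=1}^{N-1}|v_j|.$$

Unmarked norms are Euclidean. The vector to be tracked is $v^\star[t]\triangleq\arg\min(f_t+\Omega)$. We have $\nabla f_t(v)=\Phi^tv-r^t$, where $\Phi^0=0$, $r^0=0$, and

$$\Phi^t=\gamma\Phi^{t-1}+Z^t(Z^t)^\top,\qquad r^t=\gamma r^{t-1}+Z^ty^t.\tag{2}$$

The eigenvalues of $\Phi^t$ will lie in $[\beta,L]$, and $\kappa\triangleq L/\beta$.

A *one-gradient tracker* is a deterministic rule that, at each frame, outputs an estimate $v[t]$, selects any point $q[t]\in\mathbb R^N$, and receives $\nabla f_t(q[t])$. It knows $N,\beta,L,\gamma,\lambda$ and may know the horizon, but it has no other access to the data. Its memory and computation are unrestricted. The algorithm of [1] is such a tracker.

### A. An accelerated one-gradient tracker

Let $k$ be the smaller of $\lceil1/(2(1-\gamma))\rceil$ and $\lfloor\kappa^{1/4}\rfloor$. If $\lambda=0$, use $\lfloor\kappa^{1/2}\rfloor$ in place of $\lfloor\kappa^{1/4}\rfloor$. Put $m\triangleq\kappa/k^2$. Then

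$$\gamma^{k-1}\ge\tfrac12,\qquad mk\le2\tau,\qquad m\ge1,\qquad k^2\le m\ \text{ if }\lambda>0.\tag{3}$$

An *epoch* started at a point $x$ uses $k$ consecutive frames, renumbered $t=1,\dots,k$. Set $c_t=\gamma^{k-t}/(2L)$, $\Omega_t=c_t\Omega$, and $z_0=z_{-1}=x$. Compute

$$
\begin{aligned}
q_t&=2z_{t-1}-z_{t-2},\qquad g_t=c_t\nabla f_t(q_t),\\
z_t&=\arg\min_z\Big\{\sum_{s=1}^t\big[\langle g_s,z\rangle+\Omega_s(z)\big]+\tfrac12\|z-z_{t-1}\|^2\Big\},\qquad G_t=x-z_t.
\end{aligned}\tag{4}
$$

The minimization is a soft-thresholding step. Gradients and penalties are accumulated as in dual averaging [10]. The extrapolation is that of Chambolle and Pock [11], whose relation to acceleration is explained in [12].

At the end of the epoch, find a saddle point $(\hat\xi,\pi)$ of

$$\sigma^2\triangleq\min_{\hat\xi_s\in\partial\Omega_s(0)}\ \max_{\pi}\ \sum_{t=1}^k\pi_t\Big(\|G_t\|^2+\Big\|\sum_{s=1}^t(g_s+\hat\xi_s)\Big\|^2\Big),\tag{5}$$

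where $\pi$ ranges over probability vectors. A saddle point exists because the objective is continuous and convex–concave on compact convex sets. Finding it requires no further gradients. The epoch returns $\sigma\ge0$ and $n\triangleq G/\sigma$, where

$$G\triangleq\frac13\Big(\sum_{t=1}^k\pi_tG_t+\frac1k\sum_{t=1}^kG_t+G_k\Big).$$

We take $n=0$ if $\sigma=0$. In all cases $\|n\|\le1$.

The epochs are grouped into stages. The step size adapts to the distance traveled, an idea taken from parameter-free methods [13], [14].

> **Algorithm 1: Accelerated tracking for one node**
>
> **Input:** $k$, $\eta=10^{-4}$, and $J=\lceil K_0m\rceil$, with $K_0\ge1$ a large absolute constant.
> **Initialization:** $x_1=0$.
>
> Repeat the following stage, outputting $v[t]=x_1$ in each of its $Jk$ frames.
>
> 1. For $j=1,\dots,J$:
>    - Run an epoch from $x_j$ to obtain $(\sigma_j,n_j)$.
>    - Set $\Sigma_j=J^{-1/2}\sum_{l\le j}\sigma_l$ and $D_j=\Sigma_j+\max_{l\le j}\|x_l-x_1\|$.
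>    - Set $\theta_j=\eta D_j/\sqrt J$ and $x_{j+1}=x_j-\theta_jn_j$.
> 2. Replace $x_1$ by $\frac1J\sum_{j=1}^Jx_j$.

## III. Tracking Error Analysis

The cumulative tracking error and the path length are

$$\mathrm{Err}[T]\triangleq\sum_{t=1}^T\|v[t]-v^\star[t]\|,\qquad W[T]\triangleq\sum_{t=2}^T\|v^\star[t]-v^\star[t-1]\|.$$

We use the assumptions of [1], imposed at every node and frame.

- **A1.** The squared entries of $X$ and $Y^t$ are at most some $B_{xy}$.
- **A2.** $\Phi^t\succeq\beta I$, with $\beta>0$.
- **A3.** $\Phi^t\preceq LI$.
- **A4.** $\|v^\star[t+1]-v^\star[t]\|\le d$ for some $d$.

With step size $1/L$, the algorithm of [1] satisfies

$$\mathrm{Err}[T]\le\kappa\,\big(\|v^\star[1]\|+W[T]\big).\tag{6}$$

Below, $K$ denotes a positive absolute constant that may change between occurrences. Auxiliary symbols in Sec. III-A are local to it.

### A. Lower bound

**Theorem 1.** *There is an absolute constant $\kappa_0$ such that the following holds. Let $\kappa\ge\kappa_0$, $\gamma\in(0,1)$, and $0\le\lambda\le\lambda_0\triangleq(1-\gamma)\beta/(32\kappa)$. There are $T\le\kappa$ and $N\le13T^2$ such that, for every one-gradient tracker at node $N$, some data with $C=N+1$ satisfy A1–A4 at all nodes and give*

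$$v^\star[1]=0,\qquad W[T]>0,\qquad \mathrm{Err}[T]\ge\frac{\tau}{K}\,W[T].$$

The proof builds on the resisting oracles and chain quadratics of [15], [16]. We first reduce it to the construction of a sequence of matrices. Since $\Omega$ is not rotation invariant, each coordinate is hidden in a group of nodes whose optimal edge weights are all nonnegative. Put $\epsilon^2=216/\kappa$, and choose $\kappa_0$ so that $\epsilon\le1/100$.

**Lemma 1.** *Let $2\le T\le\kappa$ and $p\le2T$. Suppose that symmetric $p\times p$ matrices $Q_t$, nonnegative vectors $\psi_t$, and index sets $\emptyset=R_0\subseteq\dots\subseteq R_T$ satisfy:*

- *(C1) $\frac{\epsilon^2}3I\preceq Q_t\preceq18I$, and $Q_t\succeq\frac{1+3\gamma}4Q_{t-1}$ for $t\ge2$.*
- *(C2) $(Q_t)_{jl}=0$ whenever $j\in R_{t-1}$ and $l\notin R_t$.*
- *(C3) $(Q_t\psi_t)_j=0$ whenever $j\notin R_t$ and $\psi_{t,j}>0$.*
- *(C4) $\psi_1=0$ and $\sum_{t=2}^T\|\psi_t-\psi_{t-1}\|\le2$. Some $j_0\notin R_T$ has $\psi_{t,j_0}=1$ for all $t\ge2$.*

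*Let $0<\lambda\le\lambda_0$, $N=p(4T+2)+1$, and $C=N+1$. Then every one-gradient tracker at node $N$ has $\mathrm{Err}[T]\ge\frac{T-1}4W[T]>0$ on some data satisfying A1–A4 and $v^\star[1]=0$. The same holds for $\lambda=0$ if $(Q_t\psi_t)_j=0$ whenever $\psi_{t,j}=0$.*

*Proof.* Split the first $N-1$ nodes into $p$ groups of size $M=4T+2$. Let $o_j$ be the indicator vector of group $j$ divided by $\sqrt M$. We will choose unit vectors $u_j\perp o_j$, supported on group $j$, with $\|u_j\|_\infty\le\sqrt{2/M}$.

Such a vector can also be made orthogonal to any $2T$ given vectors. Indeed, intersect $[-1,1]^M$ with the at most $M/2$ orthogonality constraints. A vertex of this polytope has at least $M/2$ entries equal to $\pm1$, and we normalize it.

Let $U$ and $O$ have columns $u_j$ and $o_j$. For a small $\delta>0$, define

$$
\begin{aligned}
H_t&=\tfrac L{36}\big(I+U(Q_t-I)U^\top\big),\qquad a_t=\delta(U+\sqrt2\,O)\psi_t\ \ge0,\\
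\bar r_t&=\sum_{j:\,\psi_{t,j}>0}\Big[\tfrac{\delta L}{36}\big((Q_t\psi_t)_ju_j+\sqrt2\,\psi_{t,j}o_j\big)+\lambda\sqrt M\,o_j\Big].
\end{aligned}
$$

On a group with $\psi_{t,j}>0$, every entry of $\bar r_t-H_ta_t$ equals $\lambda$. On any other group, $a_t$ vanishes and $\bar r_t-H_ta_t$ equals $-\frac{\delta L}{36}(Q_t\psi_t)_ju_j$. These entries are at most $\delta L$ in magnitude, and they vanish under the hypothesis for $\lambda=0$. Take $\delta\le\lambda/L$ if $\lambda>0$. The optimality conditions then show that $a_t$ minimizes $\frac12a^\top H_ta-\bar r_t^\top a+\lambda\|a\|_1$.

Next, we realize these problems with SEM data. We have $\|\bar r_t\|\le2\delta L+\lambda\sqrt N$ and $\sqrt N\le4\kappa$. Hence $\delta$ can be fixed in advance so that $\|\bar r_t\|\le(1-\gamma)\beta/4$. Let

$$\Psi_0=0,\qquad \Psi_t=\begin{bmatrix}H_t&\bar r_t\\ \bar r_t^\top&2\beta\end{bmatrix}.$$

By (C1), $2\beta I\preceq H_t\preceq\frac L2I$, so $\beta I\preceq\Psi_t\preceq LI$. Also by (C1), the block-diagonal part of $\Psi_t-\gamma\Psi_{t-1}$ is at least $\frac{(1-\gamma)\beta}2I$. The off-diagonal part has norm at most $\frac{(1-\gamma)\beta}2$. We may therefore set

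$$Y^t=\big[(\Psi_t-\gamma\Psi_{t-1})^{1/2},\ 0\big],\qquad X=\big[0_{N\times N},\ \sqrt\beta\,\mathbf 1\big].$$

At every node, $\Phi^t$ is the direct sum of a principal submatrix of $\Psi_t$ and the scalar $\beta\sum_{s=0}^{t-1}\gamma^s\in[\beta,L]$. Thus A2 and A3 hold. A1 holds with $B_{xy}=L$, and A4 holds because the horizon is finite. At node $N$, we get $r^t=(\bar r_t,0)$ and $v^\star[t]=(a_t,0)$.

It remains to choose the $u_j$. We ignore the last coordinate of queries and estimates, since it does not interact with them. After the query $q[t]$, choose $u_j$ for $j\in R_t\setminus R_{t-1}$ orthogonal to all queries so far. After frame $T$, choose the remaining $u_j$ orthogonal to all queries and estimates.

Then $U^\top q[t]$ is supported on $R_{t-1}$. By (C2) and (C3), the answer $H_tq[t]-\bar r_t$ involves only those $u_j$ with $j\in R_t$. Each answer can therefore be computed when it is requested, and it agrees with the final data.

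Finally, projecting on $u_{j_0}$ gives $\|v[t]-v^\star[t]\|\ge\delta$ for $t\ge2$, while $0<W[T]\le2\sqrt3\,\delta$. ∎

*Proof of Theorem 1.* The construction has a hidden coordinate $\zeta$ and $m$ chains $x^1,\dots,x^m\in\mathbb R^k$. The tracker advances along one chain at a time. Just before it reaches $\zeta$, that chain is disconnected. Because of (2), disconnecting a chain adds curvature along $\zeta$. We cancel this curvature either by forgetting or by letting a zero coefficient $y_l$, called a gate, become positive.

Let $2\le k\le1/(8\epsilon)$, and let $m\ge1$ satisfy $50m\epsilon^2k^2\le1$. For $l\le m$ and $s\le k$, put

$$\Lambda_l=1+\frac lm,\qquad \phi^l_s=\epsilon\sqrt k\Big(1+\Lambda_l\big(2-\tfrac sk\big)\Big),\qquad \mathcal E(x)=x_1^2+\sum_{s<k}(x_s-x_{s+1})^2.$$

Then $\|\phi^l\|^2\le25\epsilon^2k^2$, $x_s^2\le k\,\mathcal E(x)$, and $\mathcal E(x)\le4\|x\|^2$. Chain $l$ contributes one of three quadratic forms:

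$$
\begin{aligned}
\mathrm{Wait}_l&=\epsilon^2\|x^l-\phi^l\zeta\|^2+\epsilon^2(y_l-\epsilon\zeta)^2,\\
\mathrm{Live}_l&=\mathcal E(x^l)+\big(x^l_k/\sqrt k+y_l-\epsilon\zeta\big)^2,\\
\mathrm{Cut}_l&=6\|x^l\|^2+2(y_l-\epsilon\zeta)^2.
\end{aligned}
$$

The preceding bounds and $(a+b)^2\le2a^2+2b^2$ give

$$\mathrm{Wait}_l\le\mathrm{Live}_l+\frac{\epsilon^2}m\zeta^2,\qquad \mathrm{Live}_l\le\mathrm{Cut}_l.\tag{7}$$

For the first inequality, the two terms of $\mathrm{Wait}_l$ are at most $2\epsilon^2k^2\mathcal E(x^l)+50\epsilon^4k^2\zeta^2$ and $2\epsilon^2\mathrm{Live}_l$, respectively.

For phase $j=1,\dots,m$, define

$$F_j=\epsilon^2\Lambda_j\zeta^2+\sum_{l<j}\mathrm{Cut}_l+\mathrm{Live}_j+\sum_{l>j}\mathrm{Wait}_l,$$

and identify this form with its symmetric matrix. The target vector of phase $j$ is

$$\zeta=1,\qquad x^l=\phi^l\ \text{ for all }l,\qquad y_j=0,\qquad y_l=\epsilon\ \text{ for }l\ne j.$$

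We also use a *gate-free* version, obtained by deleting the variables $y_l$ and the last terms of $\mathrm{Wait}_l$ and $\mathrm{Cut}_l$.

In both versions, $\mathrm{Live}_l$ and $\mathrm{Cut}_l$ are at least $\mathrm{Wait}_l-\epsilon^2\zeta^2/m$. Hence $F_j\ge\epsilon^2\zeta^2+\sum_l\mathrm{Wait}_l$. Since $\sum_l\|\phi^l\|^2+m\epsilon^2\le1$, this gives $F_j\succeq\frac{\epsilon^2}3I$, and every target has norm at most $\sqrt2$. Each chain contributes at most $6\|x^l\|^2+4y_l^2+5\epsilon^2\zeta^2$, so $F_j\preceq6I$.

Let $T=mk+1$. Then $T\le\kappa$, and there are $p\le2T$ variables. At frame 1, take $Q_1=\frac{\epsilon^2}3I$, $\psi_1=0$, and $R_1=\emptyset$. Each phase then lasts $k$ frames. At step $s$ of phase $j$:

- $\psi_t$ is the target of that phase;
- $Q_t$ is a multiple of $F_j$, specified below;
- $R_t$ consists of the chains $l<j$ and the coordinates $x^j_1,\dots,x^j_s$.

Condition (C2) holds because cut chains are decoupled from all other variables, and only the last coordinate of the live chain is coupled to variables outside it.

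To check (C3), evaluate $\frac12\nabla F_j$ at the target. All waiting terms and all gate terms of cut chains vanish there. The expression squared in the last term of $\mathrm{Live}_j$ equals $\epsilon\Lambda_j$. The $\zeta$ component is therefore $\epsilon^2\Lambda_j-\epsilon\cdot\epsilon\Lambda_j=0$. The $x^j_s$ components vanish for $1<s<k$ because $\phi^j_s$ is affine in $s$. The $x^j_k$ component is

$$\phi^j_k-\phi^j_{k-1}+\epsilon\Lambda_j/\sqrt k=0.$$

The only nonzero component outside $R_t$ is that of $y_j$, whose target is zero. This proves (C3). Gate-free targets are strictly positive, so that version also meets the condition of Lemma 1 for $\lambda=0$.

We now make three choices of parameters. Note that $m=\lfloor1/(50\epsilon^2k^2)\rfloor$ gives $mk\ge\kappa/(21600k)$.

1. *One chain.* Use the gate-free version with $m=1$, $k=\lfloor1/(8\epsilon)\rfloor$, and $Q_t=F_1$. Conditions (C1) and (C4) are immediate, and $T-1\ge\sqrt\kappa/K$.

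2. *Forgetting.* Let $k=\lceil2/(1-\gamma)\rceil$. If $k>1/(8\epsilon)$, then $(1-\gamma)\kappa\le K\sqrt\kappa$, and the first choice suffices. Otherwise use the gate-free version with the largest allowed $m$ and $Q_t=3^{1-s/k}F_j$. Here $\mathrm{Live}_j\le\mathrm{Cut}_j+2\epsilon^2\zeta^2$, so $F_j\le F_{j+1}+2\epsilon^2\zeta^2\le3F_{j+1}$. Thus $Q_t\succeq3^{-1/k}Q_{t-1}$, and $3^{-1/k}\ge1-(\ln3)/k\ge(1+3\gamma)/4$. This gives (C1). The target is constant from frame 2, so (C4) holds. We obtain $T-1\ge(1-\gamma)\kappa/K$.

3. *Gates, for $\lambda>0$.* Use the version with gates, $k=\lceil\epsilon^{-1/2}\rceil$, the largest allowed $m$, and $Q_t=F_j$. By (7), $F_{j+1}\succeq F_j$, so (C1) holds for every $\gamma$. A phase change moves the target by $\sqrt2\,\epsilon$, and $m\le1/(50\epsilon)$, so (C4) holds. We obtain $T-1\ge\kappa^{3/4}/K$.

Applying Lemma 1 to the applicable choice with the largest $T$ proves the theorem. ∎

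### B. Upper bound

**Theorem 2.** *Let $\gamma\in(0,1)$ and $\lambda\ge0$, and suppose that A2 and A3 hold at the tracked node. For all $N$, $C$, and $T$, Algorithm 1 satisfies*

$$\mathrm{Err}[T]\le K\tau\,\big(\|v^\star[1]\|+W[T]\big).$$

We first analyze one epoch, using its local frame numbers and writing $v_t^\star$ for the optimal solutions. Define

$$H_t=c_t\Phi^t,\qquad e_t=q_t-v_t^\star,\qquad \xi_t=-c_t\nabla f_t(v_t^\star)\in\partial\Omega_t(v_t^\star)\subseteq\partial\Omega_t(0).$$

By (2) and (3), $\frac1{4\kappa}I\preceq H_1\preceq\dots\preceq H_k\preceq\frac12I$. Let

$$p_t=\sum_{s\le t}H_se_s=\sum_{s\le t}(g_s+\xi_s),\qquad \rho_t=\sum_{s\le t}(g_s+\hat\xi_s),\qquad d_t=G_t-G_{t-1}.$$

The saddle-point property in (5) gives

$$\|G_t\|\le\sigma,\qquad\|\rho_t\|\le\sigma,\qquad\sum_t\pi_t\big(\|G_t\|^2+\|p_t\|^2\big)\ge\sigma^2.\tag{8}$$

For $t\le0$, set $z_t=q_t=x$ and $v_t^\star=v_1^\star$, and let $H_t,\Omega_t,g_t,\xi_t,\hat\xi_t$ be zero.

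For a finite interval $B$ of integers at most $k$, let $w(B)$ be the path length of $(v_s^\star)_{s\in B}$. Define $u_B$ coordinatewise as the point nearest to zero in the convex hull of the corresponding coordinates of these vectors. Each coordinate of $u_B-v_s^\star$ is bounded by that coordinate's total variation on $B$. Each nonzero coordinate of $u_B$ has the same sign as in $v_s^\star$. Hence, for $s\in B$,

$$\|u_B-v_s^\star\|\le w(B),\qquad\xi_s\in\partial\Omega_s(u_B).$$

In particular, for $s\in B$ and every $z$,

$$\langle g_s,z-u_B\rangle+\Omega_s(z)-\Omega_s(u_B)\ge\langle H_se_s,z-u_B\rangle.\tag{9}$$

Write $u$ and $w$ for the case $B=\{1,\dots,k\}$, and put

$$\Gamma_t(z)=\sum_{s\le t}\big[\langle g_s,z-u\rangle+\Omega_s(z)-\Omega_s(u)\big],\qquad V_t=\Gamma_t(z_t)+\langle d_t,G_t\rangle.$$

By (4), $d_t\in\partial\Gamma_t(z_t)$. This gives the first inequality below. The second follows by taking $z=u$ and summing:

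$$\Gamma_t(z)\ge V_t+\langle d_t,z-x\rangle,\qquad\langle G_t,x-u\rangle\ge\sum_{s\le t}V_s.\tag{10}$$

**Lemma 2.** *For $a<t\le k$, let $S_{a,t}=\sum_{s=a+1}^t[\langle p_s-p_a,e_s\rangle-\frac12e_s^\top H_se_s]$. Then $S_{a,t}\ge\|p_t-p_a\|^2$, $S_{0,k}\ge\frac1{8\kappa}\|\sum_{s=1}^ke_s\|^2$, and*

$$\sum_{s=a+1}^t\big[\langle p_s-p_a,z_s-v_s^\star\rangle+\langle d_s,G_s\rangle\big]\ge\tfrac12\big(S_{a,t}+\|G_t\|^2-\|G_a\|^2-\|d_a\|^2\big).\tag{11}$$

*Proof.* Let $P_{a+1}=H_{a+1}$ and $P_l=H_l-H_{l-1}\succeq0$ for $l>a+1$. With $\chi_l=\sum_{s=l}^te_s$, expansion gives

$$S_{a,t}=\tfrac12\sum_{l=a+1}^t\chi_l^\top P_l\chi_l,\qquad p_t-p_a=\sum_{l=a+1}^tP_l\chi_l.$$

The first claim follows from Cauchy–Schwarz and $\sum_lP_l=H_t\preceq\frac12I$. The second follows by keeping only the first term.

Since $z_s-v_s^\star=e_s+d_{s-1}-d_s$, summation by parts gives

$$
\begin{aligned}
\sum_{s=a+1}^t\langle p_s-p_a,z_s-v_s^\star\rangle
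&=S_{a,t}+\sum_{s=a+1}^t\big[\tfrac12e_s^\top H_se_s+e_s^\top H_sd_{s-1}\big]-\langle p_t-p_a,d_t\rangle\\
&\ge\tfrac12S_{a,t}-\tfrac12\sum_{s=a}^t\|d_s\|^2.
\end{aligned}
$$

Adding the identities $\langle d_s,G_s\rangle=\frac12(\|G_s\|^2-\|G_{s-1}\|^2+\|d_s\|^2)$ proves (11). ∎

The next lemma shows that $-G$ points toward $u$ when the solutions move little during the epoch.

**Lemma 3.** $\ \langle G,x-u\rangle\ge\frac1{444}\big(\sigma^2+\|x-u\|^2/m\big)-13mw^2.$

*Proof.* By (9), $\Gamma_s(z_s)\ge\langle p_s,z_s-v_s^\star\rangle+\langle p_s,v_s^\star-u\rangle$. Combining (10) with (11) for $a=0$ gives

$$\langle G_t,x-u\rangle\ge\tfrac12\big(S_{0,t}+\|G_t\|^2\big)+\sum_{s\le t}\langle p_s,v_s^\star-u\rangle.\tag{12}$$

The last sum is at least $-w\sum_{s\le k}\|p_s\|$. If $\lambda=0$, then $p_s=d_s$, and summation by parts shows that it is also at least $-2\sigma w$.

Average (12) with the weights that define $G$. By (8) and Lemma 2, the first term contributes at least

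$$\frac16\Big(\sigma^2+\frac1k\sum_{s\le k}\|p_s\|^2+S_{0,k}\Big).$$

If $\lambda>0$, use $w\|p_s\|\le\|p_s\|^2/(6k)+\frac32kw^2$ and $k^2\le m$. If $\lambda=0$, use $2\sigma w\le\sigma^2/12+12w^2$. In both cases,

$$\langle G,x-u\rangle\ge\tfrac1{12}(\sigma^2+S_{0,k})-12mw^2.$$

Finally, $\|e_s-(x-u)\|\le3\sigma+w$. Lemma 2 therefore gives $\|x-u\|^2/m\le16S_{0,k}+36\sigma^2+4w^2$, and the claim follows. ∎

The error in Lemma 3 is quadratic in $w$, which is too large for a path-length bound when the solution makes a big jump. The following lemma limits the effect of such an epoch.

**Lemma 4.** $\ \langle G,x-u\rangle\ge-K\sigma(\sigma+\sqrt m\,w).$

*Proof.* For $\lambda=0$, this follows from (12) and the bound stated after it. For $\sigma=0$, we have $G=0$. Assume then that $\lambda,\sigma>0$.

Let $\bar w_s=w(\{1,\dots,s\})$, with $\bar w_s=0$ for $s\le0$. Define

$$\tilde V_s=V_s-\langle\rho_s,v_s^\star-u\rangle+\sigma\bar w_s,\qquad U_t=\sum_{s\le t}\tilde V_s.$$

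Both vanish at nonpositive indices. By (10), $\langle G_t,x-u\rangle\ge U_t-2k\sigma w$. Since $k\le\sqrt m$, it suffices to prove

$$U_t\ge-K(\sigma^2+k\sigma w),\qquad1\le t\le k.\tag{13}$$

Call an interval $B$ *light* if $|B|\,w(B)\le\sigma$, and *heavy* otherwise. Singletons and subintervals of light intervals are light. We show that $U$ is approximately convex on light intervals, and then cover the epoch by such intervals.

*Step 1: approximate convexity.* Suppose that $B=\{b+2,\dots,t\}$ is nonempty and light. Put $\nu=|B|$ and $\omega=w(B)$. We claim the Hermite–Hadamard type inequality

$$U_b+U_t-\frac2\nu\sum_{b<a<t}U_a\ge-7\sigma^2.\tag{14}$$

Each coordinate of $u$ lies between zero and that of $u_B$. Therefore

$$\Omega_s(u_B)-\Omega_s(u)=\Omega_s(u_B-u)\ge\langle\hat\xi_s,u_B-u\rangle.$$

Together with (9), this gives, for $b<a<s\le t$,

$$\Gamma_s(z_s)-\Gamma_a(z_s)\ge\langle p_s-p_a,z_s-u_B\rangle+\langle\rho_s-\rho_a,u_B-u\rangle.$$

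By (10), $\Gamma_a(z_s)\ge V_a-\langle d_a,G_s\rangle$. Also, $\|u_B-v_s^\star\|\le\omega$ and $\|u_B-v_a^\star\|\le\omega+\bar w_s-\bar w_a$. Consequently,

$$\tilde V_s-\tilde V_a\ge\langle p_s-p_a,z_s-v_s^\star\rangle+\langle d_s,G_s\rangle-\langle d_a,G_s\rangle-\omega\|p_s-p_a\|-2\sigma\omega.$$

Sum this over the at most $\nu^2$ pairs $b<a<s\le t$. The left side becomes $\nu$ times the left side of (14). By Lemma 2 and $\|d_a\|\le2\sigma$, the first two terms on the right contribute at least

$$\tfrac12\sum_{b<a<t}\big(\|p_t-p_a\|^2-5\sigma^2\big).$$

For the next two terms, telescoping and the triangle inequality give

$$\sum_{a<s}\langle d_a,G_s\rangle=\sum_{s\in B}\langle G_{s-1}-G_b,G_s\rangle\le2\nu\sigma^2,\qquad\sum_{a<s}\|p_s-p_a\|\le\nu\sum_{b<a<t}\|p_t-p_a\|.$$

Completing the square in each $\|p_t-p_a\|$ bounds the total below by $-\nu(\frac92\sigma^2+\frac12\nu^2\omega^2+2\nu\omega\sigma)$. Since $\nu\omega\le\sigma$, (14) follows.

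*Step 2: divided differences.* Let $\mathcal I(t)=\sum_{s\le t}U_s$, and denote its divided differences by square brackets. For integers $\alpha_0<\alpha_1<\alpha_2<\alpha_3\le k$,

$$\mathcal I[\alpha_1,\alpha_3]-\mathcal I[\alpha_0,\alpha_3]-\mathcal I[\alpha_1,\alpha_2]+\mathcal I[\alpha_0,\alpha_2]=(\alpha_1-\alpha_0)(\alpha_3-\alpha_2)\,\mathcal I[\alpha_0,\dots,\alpha_3].$$

The left side is additive under subdivision of the rectangle $(\alpha_0,\alpha_1]\times(\alpha_2,\alpha_3]$. Hence $\mathcal I[\alpha_0,\dots,\alpha_3]$ is the average of $\mathcal I[b-1,b,t-1,t]$ over the integer points $(b,t)$ of that rectangle. Each such term equals the left side of (14) divided by $(t-b)(t-b+1)$.

Telescoping in $b$ or in $t$ bounds the average of $1/((t-b)(t-b+1))$ by

$$\frac1{(\alpha_2-\alpha_1)\max\{\alpha_2-\alpha_0,\ \alpha_3-\alpha_1\}}\le\frac2{(\alpha_2-\alpha_1)(\alpha_3-\alpha_0)}.$$

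Therefore, if $\{\alpha_0+3,\dots,\alpha_3\}$ is light,

$$\mathcal I[\alpha_1,\alpha_2,\alpha_3]-\mathcal I[\alpha_0,\alpha_1,\alpha_2]\ge-\frac{14\sigma^2}{\alpha_2-\alpha_1}.\tag{15}$$

*Step 3: covering.* As in the Vitali covering argument, repeatedly select a shortest heavy interval disjoint from those already selected. The process ends because every heavy interval meets $\{1,\dots,k\}$. The selected intervals $P$ satisfy $\sum_P1/|P|\le w/\sigma$. Define

$$\ell(s)=\min\Big\{k,\ \min_P\big(|P|+\operatorname{dist}(s,P)\big)\Big\},$$

with $\ell\equiv k$ if none was selected. This function is 1-Lipschitz, takes positive integer values, and satisfies

$$\sum_{-2k<s\le k}\ell(s)^{-2}\le\frac3k+\sum_P\frac3{|P|}\le\frac3k+\frac{3w}\sigma.\tag{16}$$

A heavy interval $B$ meets a selected $P$ with $|P|\le|B|$. Thus $\ell(s)\le2|B|-1\le3(|B|-1)$ for all $s\in B$. It follows that $B$ is light if $|B|-1<\ell(s)/3$ for some $s\in B$.

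Fix $t\in\{1,\dots,k\}$. Put $t_0=t$ and $t_{j+1}=t_j-h_j$, where $h_0=1$ and $h_j=\lceil\ell(t_j)/21\rceil$ for $j\ge1$. Since $h_j\le\ell(t_j)$, we have $\ell(t_{j+1})\le2\ell(t_j)$. Hence

$$t_j-t_{j+3}-3<(1+2+4)\,\ell(t_j)/21=\ell(t_j)/3,$$

and $\{t_{j+3}+3,\dots,t_j\}$ is light. With $\Theta_j=\mathcal I[t_{j+2},t_{j+1},t_j]$, inequality (15) gives $\Theta_j-\Theta_{j+1}\ge-14\sigma^2/h_{j+1}$.

Let $j^*$ be the first index with $t_{j^*}\le0$. Then $\Theta_{j^*}=0$ and $t_{j^*+1}>-2k$. For $j\ge1$, we have $\ell\le22h_j$ on $(t_{j+1},t_j]$, so $1/h_j\le22^2\sum_{t_{j+1}<s\le t_j}\ell(s)^{-2}$. By (16), it follows that

$$\Theta_j\ge-K(\sigma^2/k+\sigma w)\qquad\text{for }j<j^*.$$

Finally, $U_t=\mathcal I[t_1,t_0]=\sum_{j<j^*}(t_j-t_{j+2})\Theta_j$, and the coefficients sum to at most $5k$. This proves (13). ∎

*Proof of Theorem 2.* Consider a complete stage that is followed by another frame. Let $\Delta$ be the distance from $x_1$ to the optimal solution at its first frame. Let $W$ be the path length from that frame to the first frame of the next stage, and put $R=\Delta+W$.

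Write $u_j,w_j$ for the quantities $u,w$ of epoch $j$, and let $\bar e_j=x_j-u_j$. Then $\|u_j-x_1\|\le R$ and $\sum_j\|u_{j+1}-u_j\|\le2W$.

Put $c=1/888$. If $13mw_j^2\le c(\sigma_j^2+\|\bar e_j\|^2/m)$, Lemma 3 gives

$$\sigma_j\langle n_j,\bar e_j\rangle\ge c\big(\sigma_j^2+\|\bar e_j\|^2/m\big).$$

Otherwise, $\sigma_j\le K\sqrt m\,w_j$ and $\|\bar e_j\|\le Kmw_j$, and Lemma 4 gives $\langle n_j,\bar e_j\rangle\ge-K\sqrt m\,w_j$. Thus, for a suitable absolute constant $K_1$, the numbers $\mu_j=\langle n_j,\bar e_j\rangle+K_1\sqrt m\,w_j$ satisfy in both cases

$$\mu_j\ge c\sigma_j,\qquad\|\bar e_j\|\le K\sqrt{m\sigma_j\mu_j}+Kmw_j.\tag{17}$$

We first bound $D_J$. The update rule gives

$$\sum_{l\le j}\theta_l\langle n_l,\bar e_l\rangle+\tfrac12\|x_{j+1}-x_1\|^2=\tfrac12\sum_{l\le j}\theta_l^2\|n_l\|^2+\sum_{l\le j}\langle x_{l+1}-x_l,u_l-x_1\rangle.$$

By summation by parts and $\|x_{j+1}-x_1\|\le2D_j$, the last sum is at most $4RD_j$. Also, $\theta_l\sqrt m\le D_j$ for $l\le j$, because $J\ge m$. Hence

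$$\sum_{l\le j}\theta_l\mu_l+\tfrac12\|x_{j+1}-x_1\|^2\le\tfrac12\eta^2D_j^2+KRD_j.\tag{18}$$

By (17), with $\Sigma_0=0$, the sum on the left is at least

$$c\eta\sum_{l\le j}\Sigma_l(\Sigma_l-\Sigma_{l-1})\ge\tfrac12c\eta\,\Sigma_j^2.$$

So (18) bounds both parts of $D_J$, and $D_J^2\le(4\eta/c)D_J^2+KRD_J$. Since $4\eta/c<1/2$, we conclude that

$$D_J\le KR,\qquad\sum_{l\le j}\theta_l\mu_l\le KRD_j.\tag{19}$$

Next, we show that the stage contracts the error. If $R=0$, then $D_J=0$, and the stage returns the exact solution. Otherwise let $F_0=0$ and $F_j=\Sigma_j+R^{-1}\sum_{l\le j}\theta_l\mu_l$. By (19), $F_j\le KD_j$. The arithmetic–geometric mean inequality gives

$$F_j-F_{j-1}=\frac{\sigma_j}{\sqrt J}+\frac{\eta D_j\mu_j}{R\sqrt J}\ge\frac1K\sqrt{\frac{\sigma_j\mu_jF_j}{RJ}}.$$

Thus $\sqrt{\sigma_j\mu_j}\le K\sqrt{RJ}\,(\sqrt{F_j}-\sqrt{F_{j-1}})$. This also holds if $F_j=0$, since then $\sigma_j=0$. Summing and using (17) and (19), we obtain

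$$\frac1J\sum_{j=1}^J\|\bar e_j\|\le K\sqrt{m/J}\;R.$$

This constant does not depend on $K_0$. Choose $K_0$ so that the right side is at most $R/2$. Every $u_j$ is within $W$ of the first optimal solution of the next stage, so that stage starts with error

$$\Delta^+\le\tfrac12\Delta+\tfrac32W.$$

Summing this recursion, the initial errors of all stages begun by frame $T$ total at most $2\|v^\star[1]\|+3W[T]$. Within a stage, the error at any frame is at most the initial error plus the path length accrued since the stage began. Therefore

$$\mathrm{Err}[T]\le4Jk\big(\|v^\star[1]\|+W[T]\big).$$

By (3), $Jk\le K\tau$, which completes the proof. ∎

**Remarks.**

1. *Dynamic regret.* Under A1, $\|r^t\|\le\bar r\triangleq B_{xy}C\sqrt N/(1-\gamma)$, and optimality gives $\|v^\star[t]\|\le\bar r/\beta$. If $B_{xy}$ and $C$ are known, project the outputs of Algorithm 1 onto that ball. The error does not increase, and the subgradients of $f_t+\Omega$ on the ball have norm at most $\bar r(1+\kappa)+\lambda\sqrt{N-1}$. The regret bound of [1] then holds with its factor $1/(\alpha\beta)\ge\kappa$, where $\alpha$ is the step size, replaced by $K\tau$. We do not claim that this regret bound is optimal.

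2. *Size of the penalty.* The condition $\lambda\le\lambda_0$ serves only to enforce A2 and A3 at the other nodes. If they are required only at the tracked node, Theorem 1 holds for every $\lambda>0$. It suffices to replace the corner entry of $\Psi_t$ by a constant large enough to make all increments positive semidefinite.

3. *Access to the data.* Theorem 1 does not cover randomized trackers, trackers that pool the gradients of different nodes, or trackers that query stored past losses as in [6].

## IV. Conclusion

For deterministic trackers that use one gradient of a node's current loss per frame, the best replacement for $\kappa$ in (6) is $\tau$ in (1), up to absolute constants. This holds for large $\kappa$ and $\lambda\le\lambda_0$, in the worst case over the network size. Lengthening the memory improves the order until the memory reaches about $\kappa^{1/2}$ frames for least squares, but only about $\kappa^{1/4}$ frames for the lasso. The constants have not been optimized. For the lasso, the optimal dependence on the per-frame bound $d$ of A4 is left open, since the hard instance concentrates its movement at the phase changes.
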